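\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{How Many Arbitrary Positions Can Basis Pursuit Tolerate Beyond the Square-Root Bottleneck?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuppinger, Durisi, and B\"olcskei, 2010, showed that basis pursuit breaks the square-root bottleneck if $n_a$ nonzero entries are placed arbitrarily in a sub-dictionary of small coherence $a$, another $n_b$ are placed at random among the remaining $N_b$ columns, and all phases are random. We determine how far this result can be improved, in the worst case, for $M\times N$ dictionaries with frame bounds of constant order and coherence $d=O(1/\sqrt M)$. Let $n_b/N_b\to p$, where $p$ is any density that basis pursuit handles, with some room to spare, when all positions are random. If $\limsup(n_a-1)a<1$, recovery succeeds with probability tending to one whenever $\limsup n_ad^2\log N$ is smaller than
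\[
\alpha^*(p)=\max_{\lambda\ge0}\bigl\{-\lambda^2/4-\log\bigl[(1-p)\exp(-\lambda)+pI_0(\lambda)\bigr]\bigr\},
\]
where $I_0$ is the modified Bessel function. An example built from spikes and sines, in suitable dimensions, shows that $\alpha^*(p)$ cannot be increased for any $p$.
\end{abstract}

\section{Introduction}
In sparse recovery one observes $y=Dx$, where the dictionary $D\in\C^{M\times N}$ has columns $D_j$ of unit $\ell_2$-norm and $x$ has few nonzero entries. The two standard ways of estimating $x$ are
\[
(\mathrm{P0})\quad\min\|x'\|_0\ \text{ subject to }Dx'=y,
\qquad
(\mathrm{P1})\quad\min\|x'\|_1\ \text{ subject to }Dx'=y.
\]
The convex program (P1) is called \emph{basis pursuit} (BP). Both programs return $x$ if $\|x\|_0<(1+1/d)/2$, where $d=\max_{i\ne j}|D_i^HD_j|$ is the coherence \cite{DE,GN}. For $N\ge2M$, this covers at most $O(\sqrt M)$ nonzero entries, a limitation known as the \emph{square-root bottleneck}.

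Random positions and phases raise the threshold to the order of $M/\log N$, and for two orthonormal bases (ONBs) the positions in one basis may even be arbitrary \cite{CR,Tropp}. Kuppinger, Durisi, and B\"olcskei \cite{KDB} extended the latter result to dictionaries $D=[A\ B]$ in which $A$ has very small coherence. They allow $n_a$ arbitrary positions in $A$ and $n_b$ random positions in $B$, as long as both numbers are small multiples of $d^{-2}/\log N$.

For incoherent tight frames of bounded redundancy, it is now known that the logarithm disappears when \emph{all} positions are random \cite{Chen1}. This raises the question of what arbitrary positions really cost, and of how that cost depends on the number of random ones.

\paragraph*{Contributions}
We answer this question for dictionaries with frame bounds of constant order and $d=O(1/\sqrt M)$. Let the random positions occupy a fraction $p$ of $B$, where $p$ is any density at which BP succeeds, with some room to spare, on fully random supports. Suppose that the coherence $a$ of $A$ satisfies $\limsup(n_a-1)a<1$. We show that BP then tolerates $\alpha d^{-2}/\log N$ arbitrary positions for every $\alpha<\alpha^*(p)$ (Theorem~\ref{thm:main}). For every $\alpha>\alpha^*(p)$ we give a pair of ONBs, along a sequence of dimensions, and a set of positions for which BP fails (Theorem~\ref{thm:conv}).

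The example is a Dirac comb, the classical obstruction to Fourier recovery \cite{CRT}. It fails through a joint large deviation of the phases in $A$ and of the positions and phases in $B$. Most of the work lies in proving that no other dictionary in our class, and no other set of positions, fails earlier. We do so by solving a penalized dual problem and showing that a large residual would produce one of only $N^{1+o(1)}$ local obstructions, each at least as unlikely, on the exponential scale, as that of the comb.

\paragraph*{Notation}
The sub-dictionaries $A$ and $B$ have coherences $a$ and $b$, and $B$ has $N_b$ columns. Subscript sets denote restriction to columns or entries, and restricted vectors are padded with zeros where needed. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\dist$ for Euclidean distance, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. Logarithms are natural, and $\ell=\log N$. Limits refer to a sequence of dictionaries with $M,N_b\to\infty$, and w.h.p.\ means with probability tending to one. Positive constants $c,C$ may change between appearances. They depend on fixed parameters, but not on $M$ or on random quantities.

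The vector $\sigma\in\C^N$ has i.i.d.\ entries, uniform on the unit circle and independent of all random sets. A vector $x$ has \emph{random phases} if $x_j=|x_j|\sigma_j$ for all $j$. Recall that $I_0(u)=\E\exp(u\re\sigma_1)\le\exp(u^2/4)$.

\section{Brief Review of Earlier Results}
Throughout, $x$ has random phases and support $T\cup\Omega$. Here $T$ is a fixed set of $n_a$ indices of $A$ and, unless stated otherwise, $\Omega$ is a uniformly random set of $n_b$ indices of $B$.

\begin{thm}[{\cite[Thm.~2]{KDB}}]\label{thm:old}
Let $N>2$, $s\ge1$, and $\gamma\in[0,1]$. Suppose that
\begin{align*}
6\sqrt{2n_ad^2s\ell}+2(n_a-1)a&\le(1-\gamma)\exp(-1/4),\\
24\sqrt{n_bb^2s\ell}+4(n_b/N_b)\|B\|^2+2\sqrt{n_b/N_b}\,\|A\|\|B\|&\le\gamma\exp(-1/4),
\end{align*}
and $n_a+n_b\le d^{-2}/[8(s+1)\ell]$. If the nonzero entries of $x$ are continuously distributed, then $x$ uniquely solves (P0) and (P1) with probability at least $1-3N^{-s}$.
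\end{thm}

\paragraph*{Interpretation of Theorem~\ref{thm:old}}
The hypotheses force $n_ad^2\ell<0.0085$ and $n_bd^2\ell\le1/16$. The result also appears in \cite{KDB2}, and its conditions were refined in \cite[Thm.~5]{PBS}. For two mutually unbiased ONBs, the refined conditions still keep both $n_a$ and $n_b$ below $M/(2\log M)$. In related models, \emph{weighted} $\ell_1$-minimization is known to tolerate a constant fraction of random corruptions \cite{Li,NT}. These guarantees do not identify a sharp constant.

For fully random supports, Chen et al.\ \cite[Thm.~1 and Sec.~III-B]{Chen1} proved the following. Let $D$ be a tight frame with $d=O(1/\sqrt M)$ and $M/N\to\delta\in(0,1)$. Then BP recovers w.h.p.\ a vector with random phases on a uniformly random support, provided that the limiting density of the support is below the complex Gaussian threshold $p_G(\delta)$. For example, $p_G(1/2)\approx0.2289$. A linear guarantee for randomly subsampled unitary matrices is given in \cite{Chen2}. Neither result allows arbitrary positions.

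\section{Main Results}
We call the dictionaries \emph{regular} if, for some constant $C_0$,
\begin{equation}\label{eq:reg}
C_0^{-1}I\preceq DD^H\preceq C_0I,\qquad d^2\le C_0/N.
\end{equation}
This implies $M\le N\le C_0M$. We call $p\in[0,1)$ \emph{admissible} if, for some $\theta\in(0,1-p]$, BP recovers w.h.p.\ a vector with random phases whose support contains each index of $A$ with probability $\theta$ and each index of $B$ with probability $p+\theta$, independently.

We shall use \emph{monotonicity}: if $x$ is a (unique) solution of (P1), so is every restriction $x'$ of $x$, for its own data. Indeed, $\|x'+z\|_1-\|x'\|_1\ge\|x+z\|_1-\|x\|_1$ for all $z$. Hence the admissible densities form an interval $[0,p^*)$. For regular tight frames with $M/N\to\delta\in(0,1)$, the result of \cite{Chen1} gives $p^*\ge p_G(\delta)$.

The threshold function is
\begin{equation}\label{eq:alpha}
\alpha^*(p)=\max_{\lambda\ge0}\bigl\{-\lambda^2/4-\log[(1-p)\exp(-\lambda)+pI_0(\lambda)]\bigr\}.
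\end{equation}
It is positive, continuous, and nonincreasing on $[0,1)$. We compare it with
\[
\nu(T)=\max_{i,j\notin T,\ i\ne j}|D_i^HD_TD_T^HD_j|\le n_ad^2.
\]

\begin{thm}\label{thm:main}
Let $D=[A\ B]$ be regular, let $p$ be admissible, and let $n_b/N_b\to p$. Suppose that
\begin{equation}\label{eq:hyp}
\limsup(n_a-1)a<1,\qquad n_ad^2\ell=O(1),\qquad\limsup\nu(T)\ell<\alpha^*(p).
\end{equation}
Then w.h.p.\ $x$ is the unique solution of (P1), whatever the magnitudes of its nonzero entries. If these entries have a joint density given the support, then w.h.p.\ $x$ is also the unique solution of (P0). The last two conditions in \eqref{eq:hyp} hold for every choice of $T$ if
\[
\limsup n_ad^2\log N<\alpha^*(p).
\]
\end{thm}

\begin{IEEEproof}
A Bernoulli$(p)$ set contains each index of $B$ independently with probability $p$. Given $\Omega$ and $r\in(0,1]$, put $K_j=\{\sigma_j\}$ for $j\in\Omega$ and $K_j=\{\zeta\in\C:|\zeta|\le r\}$ otherwise. Let $K_j^t$ be the closed $t$-neighborhood of $K_j$, and let $K$ and $K^t$ be the corresponding product sets. The core of the argument is the following lemma, proved in Appendix~\ref{app:cert}.

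\begin{lem}\label{lem:cert}
Let $D$ be regular, let $p$ be admissible, assume \eqref{eq:hyp}, and let $\Omega$ be Bernoulli$(p)$. There is a constant $r<1$ such that, for every fixed $\eta>0$, w.h.p.\ some $v\in\C^M$ satisfies $D_T^Hv=\sigma_T$ and $D_j^Hv\in K_j^\eta$ for all $j\notin T$.
\end{lem}

We remove the error $\eta$ by the thinning argument of \cite[Lem.~5]{Chen1}, adapted to the presence of $T$. Choose admissible $p_2>p_1>p$ for which \eqref{eq:hyp} still holds. The original $\Omega$ can be coupled to lie w.h.p.\ inside a Bernoulli$(p_1)$ set, so by monotonicity we may take $\Omega$ to be Bernoulli$(p_1)$. Generate it from a Bernoulli$(p_2)$ set $\Omega_2$ by deleting each element with probability $\xi=1-p_1/p_2$. Put $S=T\cup\Omega$, $S_2=T\cup\Omega_2$, and
\[
\mathcal Z=\{z\in\ker D:\|z_{T^c}\|_1\le1\}.
\]
By Ger\v sgorin's theorem, $D_T$ is injective, so every nonzero null vector has $z_{T^c}\ne0$. Since $v^HDz=0$ and $\eta$ is arbitrary, Lemma~\ref{lem:cert} gives
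\begin{equation}\label{eq:approx}
\sup_{z\in\mathcal Z}\bigl[\re\sigma_S^Hz_S-r\|z_{S^c}\|_1\bigr]\to0\quad\text{in probability}.
\end{equation}
The analogous statement holds for $S_2$, both with $\sigma_T$ and with $-\sigma_T$. Averaging these two statements shows that
\[
Y=\sup_{z\in\mathcal Z}\bigl[\re\sigma_{\Omega_2}^Hz_{\Omega_2}-\|z_{S_2^c}\|_1\bigr]
\]
tends to zero in probability. As $0\le Y\le1$, also $\E Y\to0$.

For a bounded function $\Phi$ on $\mathcal Z$ and a centered random variable $\chi\in[-1,1]$, the usual contraction step reads
\[
\E\sup_z\bigl[\Phi(z)+\tfrac12\chi|z_j|\bigr]
\le\tfrac12\sup_{z,z'}\bigl[\Phi(z)+\Phi(z')+\tfrac12|z_j-z_j'|\bigr]
\le\E\sup_z\bigl[\Phi(z)+\re\bar\sigma_jz_j\bigr].
\]
The first inequality uses convexity in $\chi$. The second uses the symmetry of $\sigma_j$ and $\E|\re\bar\sigma_j\zeta|=2|\zeta|/\pi$. Condition on $\Omega_2$ and apply this to each $j\in\Omega_2$ in turn, with $\chi=\xi-\mathbf 1\{j\notin\Omega\}$. We obtain
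\[
\E\sup_{z\in\mathcal Z}\bigl[\tfrac\xi2\|z_{\Omega_2}\|_1-\|z_{S^c}\|_1\bigr]\le\E Y\to0.
\]
This supremum is nonnegative, and $\|z_{\Omega_2}\|_1\ge\|z_{T^c}\|_1-\|z_{S^c}\|_1$. Hence w.h.p.
\begin{equation}\label{eq:mass}
\|z_{S^c}\|_1\ge(\xi/4)\|z_{T^c}\|_1\qquad\text{for all }z\in\ker D.
\end{equation}
Because $r<1$, \eqref{eq:approx} and \eqref{eq:mass} imply that w.h.p.\ every nonzero null vector satisfies
\[
\|x-z\|_1-\|x\|_1\ge\|z_{S^c}\|_1-\re\sigma_S^Hz_S>0.
\]
This proves the claim on (P1).

For (P0), we use that null vectors satisfy $\|z_{T^c}\|_\infty\le C\|z_{T^c}\|_1/\ell$, as noted after \eqref{eq:Z}. By \eqref{eq:mass}, each nonzero null vector therefore has at least two nonzero entries outside $S$, and hence outside the original support $S_0\subseteq S$. Thus $D_{S_0}$ is injective and its range contains no other column. We conclude as in \cite{CR,Tropp}: the span of any other set of at most $|S_0|$ columns meets this range in a proper subspace, which $y$ avoids almost surely.
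\end{IEEEproof}

We now show that the constant $\alpha^*(p)$ is best possible.

\begin{thm}\label{thm:conv}
Let $p\in[0,1)$ and $\alpha>\alpha^*(p)$. Let $M=kn$ with integers $k,n$ such that $(\log M)/k\to\alpha$; for instance, $n=\lceil\exp(\alpha k)\rceil$. Let $A$ be the identity and $B$ the unitary Fourier matrix on $\mathbb Z_M$, and let $T$ consist of the multiples of $k$. Then $a=0$ and $\nu(T)\ell=n_ad^2\ell\to\alpha$. If $n_b/N_b\to p$, then w.h.p.\ $x$ is not a solution of (P1).
\end{thm}

\begin{IEEEproof}
The first claim follows from $\nu(T)=n_ad^2=1/k$. By monotonicity and continuity of $\alpha^*$, we may take $\Omega$ to be Bernoulli$(p)$, after slightly decreasing $p$ if $p>0$.

If $x$ solves (P1), duality gives a $v$ with $\|D^Hv\|_\infty\le1$ and $D_j^Hv=\sigma_j$ on $T\cup\Omega$. Put $X_j=\re\sigma_j$ for $j\in\Omega$ and $X_j=1$ for the other indices of $B$, so that $\re D_j^Hv\le X_j$. For $m\in\mathbb Z_n$, let $\mathcal C_m$ index the $k$ frequencies congruent to $m$ modulo $n$. The sum of these columns is supported on $T$, and
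\[
\sum_{j\in\mathcal C_m}D_j^Hv=\sqrt k\,G_m,\qquad
G_m=\frac1{\sqrt n}\sum_{t=0}^{n-1}\sigma_{kt}\exp(-2\pi\mathrm i\,mt/n).
\]
It therefore suffices to find $m$ with $\sum_{j\in\mathcal C_m}X_j<\sqrt k\re G_m$.

Let $\lambda>0$ attain the maximum in \eqref{eq:alpha}. The expression in square brackets there is $\E\exp(-\lambda X_j)$. By stationarity, $X_j$ has mean $\lambda/2$ under the law tilted by $\exp(-\lambda X_j)$. Changing measure and applying the law of large numbers gives, for every fixed $u>\lambda/2$,
\begin{equation}\label{eq:cramer}
\Prob\Bigl\{\sum_{j\in\mathcal C_m}X_j<uk\Bigr\}\ge\exp\bigl(k[\lambda^2/4-\alpha^*(p)]-o(k)\bigr).
\end{equation}
In particular, $\lambda^2/4\le\alpha^*(p)$. Choose $u>\lambda/2$ with $u^2-\lambda^2/4<\alpha-\alpha^*(p)$. Then $u^2<\alpha$.

Let $W$ be the $\ell_2$-norm of the vector with entries $\min\{1,(\re G_m-u\sqrt k)_+\}$. Each $\re G_m$ is a normalized sum of $n$ bounded, centered, i.i.d.\ variables of variance $1/2$. The moderate deviation theorem \cite[Thm.~3.7.1]{DZ} thus gives
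\[
\E W^2\ge n\,\Prob\{\re G_0\ge u\sqrt k+1\}=\exp\bigl(k[\alpha-u^2]+o(k)\bigr)\to\infty.
\]
The map $\sigma_T\mapsto G$ is unitary, so $W$ is $1$-Lipschitz and has bounded variance by \eqref{eq:pisier} below. Hence w.h.p.\ at least $\E W^2/2$ indices $m$ satisfy $\re G_m>u\sqrt k$. The events in \eqref{eq:cramer} are independent of one another and of $\sigma_T$. Their common probability times $\E W^2$ tends to infinity by the choice of $u$. So w.h.p.\ one of them occurs at such an index.
\end{IEEEproof}

\paragraph*{Interpretation of Theorems~\ref{thm:main} and~\ref{thm:conv}}
For regular dictionaries with $p^*>0$, the logarithm in Theorem~\ref{thm:old} is unnecessary for the random positions. For the arbitrary positions it is necessary in the worst case, and the exact constant is $\alpha^*(p)$. We have $\alpha^*(0)=1$, $\alpha^*(0.1)\approx0.54$, and $\alpha^*(0.2)\approx0.36$, compared with less than $0.0085$ in Theorem~\ref{thm:old}.

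The constant does not depend on $a$, $b$, or the spectral norms. The condition on $a$ is the one that rules out linear dependence within $T$: if $(n_a-1)a=1$, the columns of $D_T$ may form a regular simplex. Among sets with $n_ad^2\ell=O(1)$ that meet this condition, failure requires $\nu(T)$ to be large. In other words, two other columns must be substantially correlated when viewed through $D_T$.

Our results are asymptotic and concern complex phases. We do not determine $p^*$, and we do not claim that every regular dictionary fails above $\alpha^*(p)$. Condition \eqref{eq:reg} also excludes unbounded redundancy, such as the union of $M+1$ ONBs discussed in \cite{KDB}.

\paragraph*{Two mutually unbiased bases}
Here $d^2=1/M$, $a=0$, and every $p\le0.228$ is admissible. For such $p$, BP recovers w.h.p.\ a vector with $pM$ random positions in one basis and $\alpha M/\log M$ arbitrary positions in the other if $\alpha<\alpha^*(p)$. No larger constant is valid for all such pairs. For spikes and sines,
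\[
\nu(T)=\frac1M\max_{m\in\mathbb Z_M\setminus\{0\}}\Bigl|\sum_{t\in T}\exp(2\pi\mathrm i\,mt/M)\Bigr|.
\]
If these exponential sums are $o(n_a)$, then $n_a$ may be \emph{any} constant multiple of $M/\log M$.

\appendices
\section{Lipschitz Certificates}\label{app:lip}
In this appendix $\Omega$ is fixed and only $\sigma$ is random. A map $F$ is \emph{odd} if $F(-\sigma)=-F(\sigma)$, in which case $\E F=0$. Lipschitz constants refer to Euclidean norms. The \emph{residual} of a point with respect to a closed convex set is the point minus its projection onto the set. We need two standard tools.

\paragraph*{Concentration}
Write the angles of $\sigma$ as Lipschitz functions of independent Gaussians. The Maurey--Pisier inequality \cite[Thm.~2.2]{Pisier} then gives, for scalar Lipschitz $F$ and $q\ge2$,
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^q}\le C\sqrt q\,\bigl\|\|\nabla F\|_2\bigr\|_{L^q},
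\end{equation}
where the gradient is taken in the angles. In particular, an $L$-Lipschitz $F$ satisfies $\Prob\{|F-\E F|>t\}\le2\exp(-ct^2/L^2)$.

Now let $e(\sigma)$ be an odd, $L$-Lipschitz vector with support $J=J(\sigma)$. The gradient of $e_j$ vanishes almost everywhere on $\{e_j=0\}$. Hence, for every fixed vector $z$,
\begin{equation}\label{eq:sparse}
\|z^He\|_{L^q}\le C\sqrt q\,L\,\bigl\|\|z_J\|_2\bigr\|_{L^q}.
\end{equation}

\paragraph*{Penalized projection}
Let $Q$ be a matrix, $\mathcal K$ a product of closed discs centered at zero (possibly of radius zero), and $\kappa>0$. Given $z$, let $v$ minimize
\begin{equation}\label{eq:pen}
\kappa\dist^2(z+Q^Hv,\mathcal K)+\|v\|_2^2,
\end{equation}
and let $e$ be the residual of $z+Q^Hv$. Both are odd in $z$. Stationarity gives $v=-\kappa Qe$, and comparison with $v=0$ gives $\|e\|_2\le\dist(z,\mathcal K)$. The residual map is firmly nonexpansive, so the differences between two instances satisfy
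\[
\|\Delta e\|_2^2\le\re\Delta e^H(\Delta z+Q^H\Delta v)=\re\Delta e^H\Delta z-\|\Delta v\|_2^2/\kappa.
\]
Thus $e$ is $1$-Lipschitz and $v$ is $\sqrt\kappa$-Lipschitz in $z$. We apply this with $\mathcal K=K^t-\sigma_\Omega$, which does not depend on $\sigma$.

The next lemma turns the mere existence of certificates into a Lipschitz choice of approximate ones. Repeated correction of large entries goes back to \cite{CT}. Concentration of odd Lipschitz residuals is used in \cite{Chen2}, and nonexpansiveness of the optimal residual in \cite{Chen1}.

\begin{lem}\label{lem:lip}
Assume \eqref{eq:reg} and fix $\eta\in(0,1)$. Suppose that $D^Hv\in K$ is solvable with probability at least $1/2$. If $N$ is large enough in terms of $C_0$ and $\eta$, there is an odd, $\ell^{1/200}$-Lipschitz map $v^1(\sigma)$ with $\E\dist^2(D^Hv^1,K^\eta)\le1/N$.
\end{lem}

\begin{IEEEproof}
Say that $v(\sigma)$ has \emph{type} $(L,t,\epsilon)$ if it is odd and $L$-Lipschitz, and $\E\dist^2(D^Hv,K^t)\le\epsilon N$.

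\emph{Improving a map.} Let $v$ have this type, with $1\le L\le\ell$, and put $\eta'=\eta/6$. Let $e$ be the residual of $D^Hv$ with respect to $K^{t+\eta'}$, and set $v'=v-De$. Both $e$ and $v'$ are odd and $CL$-Lipschitz. With $H=D^HD-I$ we have $D^Hv'=(D^Hv-e)-He$, so
\[
\dist(D_i^Hv',K_i^{t+2\eta'})\le(|(He)_i|-\eta')_+.
\]
The support of $e$ has at most $(R/\eta')^2$ elements, where $R=\dist(D^Hv,K^t)$. By \eqref{eq:pisier}, $\|R\|_{L^q}\le\sqrt{\epsilon N}+C\sqrt qL$. Since $|H_{ij}|\le d$, \eqref{eq:sparse} yields
\[
\|(He)_i\|_{L^q}\le C\bigl(\sqrt{qL^2\epsilon}+qL^2/\sqrt N\bigr).
\]
Let $c_1$ be a small constant, suppose that $\ell^{-2}\le L^2\epsilon\le c_1/2$, and take $q=c_1/(L^2\epsilon)$. The last bound is then at most $\eta'/3$, and $\E(|(He)_i|-\eta')_+^2\le(\eta')^{2-q}\E|(He)_i|^q\le3^{-q}$. Hence $v'$ has type
\begin{equation}\label{eq:improve}
\bigl(CL,\ t+2\eta',\ \exp(-c_1/(L^2\epsilon))\bigr).
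\end{equation}

\emph{The initial map.} Let $v_m$ minimize $4^m\dist^2(D^Hv,K)+\|v\|_2^2$, let $V_m$ be the minimum, and put $R_m=\dist(D^Hv_m,K)$. Then $v_m$ is odd and $2^m$-Lipschitz, $R_m$ is $1$-Lipschitz, and
\[
V_m-V_{m-1}\ge\tfrac34\,4^mR_m^2.
\]
On the event $\mathcal F$ that $D^Hv\in K$ is solvable, \eqref{eq:reg} gives $V_m\le C_0N$ for all $m$. As $R_m$ has bounded variance and $\Prob(\mathcal F)\ge1/2$, we also have $\E R_m^2\le4\E[\mathbf 1_{\mathcal F}R_m^2]+C$. With $m_1=\lfloor(\log_2\ell)/400\rfloor$, telescoping gives
\[
\sum_{m=1}^{m_1}4^m\E R_m^2\le CN.
\]
The sum of $1/m$ over $\beta m_1\le m\le m_1$ tends to $\log(1/\beta)$. For a small enough constant $\beta>0$, some $m$ in this range therefore has $4^m\E R_m^2\le c_1N/(3m)$. Put $L=2^m$. Then $\ell^c\le L\le\ell^{1/400}$, and $v_m$ has type $(L,0,c_1/(3L^2\log L))$.

Now apply \eqref{eq:improve} three times. The first application gives error $L^{-3}$. The second gives error $\exp(-cL)$, which is smaller than every fixed power of $1/\ell$. In the third we may therefore take the product of the squared Lipschitz constant and the error to be $\ell^{-2}$, and obtain error $\exp(-c_1\ell^2)\le N^{-2}$. The final radius is $6\eta'=\eta$, and the final Lipschitz constant is $CL\le\ell^{1/200}$.
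\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
It suffices to prove the lemma with $5\eta$ in place of $\eta$, for fixed $\eta\le1/4$.

\paragraph*{Step 1: Choice of $r$}
Let $\Theta$ contain each of the $N$ indices with probability $\theta$, independently of everything else. By admissibility and monotonicity, there is a $\theta>0$ such that w.h.p.\ some $v$ has $\|D^Hv\|_\infty\le1$ and $D_j^Hv=\sigma_j$ on $\Omega\cup\Theta$. On this event $\mathcal S$, take the $v$ of least norm. Put
\[
\omega=\Prob(\mathcal S^c\mid\Omega,\sigma_\Omega),\qquad\hat v=\E[v\mid\Omega,\sigma_\Omega,\mathcal S].
\]
Then $\omega\to0$ in probability and $D_\Omega^H\hat v=\sigma_\Omega$. For $j\notin\Omega$, the variable $\sigma_j\mathbf 1\{j\in\Theta\}$ has mean zero given $(\Omega,\sigma_\Omega)$. Hence $|D_j^H\hat v|\le(1-\theta+\omega)/(1-\omega)$. For each fixed $r\in(1-\theta,1)$, the system $D^Hv\in K$ is thus solvable w.h.p., and w.h.p.\ $\Omega$ satisfies the hypothesis of Lemma~\ref{lem:lip}.

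Fix $\alpha$ with $\limsup\nu(T)\ell<\alpha<\alpha^*(p)$, and put $k=\ell/\alpha$. By continuity, we can choose $r\in(1-\theta,1)$, $\varepsilon\in(0,1)$, and $\lambda>0$ such that
\begin{equation}\label{eq:Lambda}
(1-\varepsilon)\Lambda(\lambda)<-\alpha,\qquad\text{where }\ \Lambda(u)=(1+\varepsilon)u^2/4+\log[(1-p)\exp(-ru)+pI_0(u)].
\end{equation}
In Steps 3--6 we condition on an $\Omega$ to which Lemma~\ref{lem:lip} applies. All estimates there are uniform in $\Omega$.

\paragraph*{Step 2: Projecting out $T$}
Put $\Gamma=(D_T^HD_T)^{-1}$ and $\Pi=D_T\Gamma D_T^H$. The first condition in \eqref{eq:hyp} gives $\|\Gamma\|\le C$ and $\|\Gamma-I\|_F\le\|\Gamma\|\,a\sqrt{n_a(n_a-1)}\le C$. From now on, coordinate indices range over $T^c$. Define
\[
u_j=D_T^HD_j,\qquad P_{ij}=u_i^H\Gamma u_j,\qquad Q=(I-\Pi)D_{T^c},\qquad Z=Q^HQ-I.
\]
We have $\|u_j\|_2^2\le n_ad^2\le C/\ell$, and hence $\|\Pi D_j\|_2^2\le C/\ell$. Since $P_{ij}=D_i^H\Pi D_j$,
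\begin{equation}\label{eq:Z}
\|Z\|\le C,\qquad|Z_{ij}|\le d+|P_{ij}|\le C/\ell,\qquad\sum_j|P_{ij}|^2\le C/\ell.
\end{equation}
If $Dz=0$, then $Qz_{T^c}=0$, so $z_{T^c}=-Zz_{T^c}$ and $\|z_{T^c}\|_\infty\le C\|z_{T^c}\|_1/\ell$.

Let $\mathcal X=\{j:\|(\Gamma-I)u_j\|_2>\ell^{-2}\}$. As $\sum_j\|(\Gamma-I)u_j\|_2^2\le C\|\Gamma-I\|_F^2$, we have $|\mathcal X|\le C\ell^4$. Moreover,
\begin{equation}\label{eq:sharp}
|Z_{ij}|\le d+\nu(T)+\ell^{-2}\le1/k\qquad(j\notin\mathcal X,\ i\ne j)
\end{equation}
for large $N$.

\paragraph*{Step 3: The certificate}
Set
\[
L=\ell^{1/200},\qquad\kappa=L^{11},\qquad\tau=L^{-5}.
\]
Take $v^1$ from Lemma~\ref{lem:lip} and put $v^2=(I-\Pi)v^1+D_T\Gamma\sigma_T$. Then $D_T^Hv^2=\sigma_T$, and
\[
w^0:=D_{T^c}^Hv^2=Q^Hv^1+g,\qquad g_j=u_j^H\Gamma\sigma_T.
\]
The difference $w_j^0-D_j^Hv^1=g_j-(\Pi D_j)^Hv^1$ is odd and $CL/\sqrt\ell$-Lipschitz. Put $s_j=\dist(w_j^0,K_j^{2\eta})$. Concentration and Lemma~\ref{lem:lip} give
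\begin{equation}\label{eq:s}
\E s_j^2\le2/N+C\exp(-c\ell/L^2)\le\rho_0:=\exp(-\ell^{0.95}),\qquad\|w^0\|_\infty\le CL\ \text{ w.h.p.}
\end{equation}

Apply \eqref{eq:pen} on the coordinates $T^c$, with $z=w^0-\sigma_\Omega$ and $\mathcal K=K^{4\eta}-\sigma_\Omega$. The resulting residual $e$ is odd and $CL$-Lipschitz, and $\|e\|_2\le\|s\|_2$. Our certificate is $v=v^2-\kappa Qe$. It satisfies $D_T^Hv=\sigma_T$, and $e$ is the residual of
\begin{equation}\label{eq:w}
w:=D_{T^c}^Hv=w^0-\kappa(I+Z)e
\end{equation}
with respect to $K^{4\eta}$. It remains to show that $\|e\|_\infty\le\eta$ w.h.p.

\paragraph*{Step 4: The residual is sparse}
Let $J$ be the support of $e$, and define
\[
\psi_j=\min\{1,\dist(w_j+\kappa e_j,K_j^{3\eta})/\eta\},\qquad\pi_j=\Prob\{\psi_j>0\}.
\]
The vector $\psi$ is $C\kappa L$-Lipschitz. For $j\in J$, the number $e_j$ is an outward normal of $K_j^{4\eta}$, so $\psi_j=1$. By \eqref{eq:w}, $\psi_j>0$ implies $s_j+\kappa|(Ze)_j|>\eta$. Hence
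\[
\pi_j\le C\rho_0+C\kappa^2\E|(Ze)_j|^2.
\]
Summing over $j$ and using $\|Ze\|_2\le C\|s\|_2$ gives $\sum_j\pi_j\le C\kappa^2\rho_0N$. Next, \eqref{eq:sparse} with $q=2$ and \eqref{eq:Z} give
\[
\E|(Ze)_i|^2\le CL^2\sum_j(d^2+|P_{ij}|^2)\pi_j\le CL^2\Bigl(\kappa^2\rho_0+\ell^{-1}\max_j\pi_j\Bigr).
\]
Since $\kappa^2L^2=o(\ell)$, the last two displays imply $\max_j\pi_j\le\rho:=\exp(-\ell^{0.9})$. In particular, $J\cap\mathcal X=\emptyset$ w.h.p.

Write $i\sim j$ if $|Z_{ij}|>\ell^{-2}$. This defines a deterministic graph of degree at most $C\ell^4$. Let $\mathcal B_t(i)$ be the ball of radius $t$ about $i$, put $t_0=\lfloor\ell^{1/4}\rfloor$, and write $\mathcal B(i)=\mathcal B_{t_0}(i)$. Then $|\mathcal B(i)|\le\exp(\ell^{0.3})$. We claim that w.h.p., for all $i$,
\begin{equation}\label{eq:events}
\|s_{\mathcal B(i)}\|_2^2\le CL^2\ell,\qquad
\|e_{\mathcal B(i)}\|_1\le C\kappa L^2\ell,\qquad
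\Bigl|\sum_{j\not\sim i}Z_{ij}e_j\Bigr|\le\ell^{-1/2}.
\end{equation}
The $\ell_2$-norms of $s$, $e$, and $\psi$ on $\mathcal B(i)$ have medians at most one, by the bounds on $\E s_j^2$ and $\pi_j$. By concentration and a union bound, they are w.h.p.\ at most $CL\sqrt\ell$, $CL\sqrt\ell$, and $C\kappa L\sqrt\ell$, respectively. Since $|e_j|=\psi_j|e_j|$, the first two claims follow.

For the third, let $z_j=\overline{Z_{ij}}\,\mathbf 1\{j\not\sim i\}$. Then $\|z_J\|_2\le\|(z_j\psi_j)_j\|_2$. The right-hand side has mean at most $C\sqrt\rho$ and is $C\kappa L\ell^{-2}$-Lipschitz. With $q=2\ell$, \eqref{eq:pisier} and \eqref{eq:sparse} give $\|z^He\|_{L^q}\le C\kappa L^2/\ell=o(\ell^{-1/2})$. By Markov's inequality, the third claim fails for a given $i$ with probability at most $N^{-2}$.

\paragraph*{Step 5: Localizing a large residual}
Assume that all the above events hold and that $\mu:=\|e\|_\infty=|e_i|>\eta$. For some $t<t_0$, the $\ell_1$-norm of $e$ on the shell $\mathcal B_{t+1}(i)\setminus\mathcal B_t(i)$ is at most $C\kappa L^2\ell/t_0$. Put $U=\mathcal B_t(i)$ and $f=e_U$. For $j\in U$, every neighbor of $j$ outside $U$ lies in this shell. Treating neighbors and non-neighbors separately, we get from \eqref{eq:Z} and \eqref{eq:events}
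\[
\kappa|(Z(e-f))_j|\le\kappa\bigl(C\kappa L^2/t_0+\ell^{-1/2}+\ell^{-2}\|f\|_1\bigr)=o(1).
\]
Thus, uniformly in $j\in U$,
\begin{equation}\label{eq:local}
w_j=w_j^0-\kappa((I+Z)f)_j+o(1).
\end{equation}

Let $h_j$ be the support function of $K_j$, so that $h_j(\zeta)=\re\bar\zeta\sigma_j$ for $j\in\Omega$ and $h_j(\zeta)=r|\zeta|$ otherwise. Write $h(f)=\sum_jh_j(f_j)$. Since $e$ is the residual of $w$, we have $\re\bar f_jw_j=h_j(f_j)+4\eta|f_j|+|f_j|^2$. Pairing \eqref{eq:local} with $f$ yields
\begin{equation}\label{eq:energy}
h(f)+3\eta\|f\|_1+\|f\|_2^2+\kappa\|Qf\|_2^2\le\re f^Hw^0.
\end{equation}
On the other hand, the definition of $s_j$ gives
\begin{equation}\label{eq:supp}
\re\bar\zeta w_j^0\le h_j(\zeta)+(2\eta+s_j)|\zeta|\qquad(\zeta\in\C).
\end{equation}
Together, these imply $\eta\|f\|_1+\|f\|_2^2+\kappa\|Qf\|_2^2\le\|s_U\|_2\|f\|_2$. In particular $\|f\|_2\le\|s_U\|_2$, and so
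\begin{equation}\label{eq:fbounds}
\|f\|_1\le C_1L^2\ell,\qquad\|Qf\|_2^2\le C\ell L^{-9}
\end{equation}
for a constant $C_1$.

As $|w_j|\le2+\mu$, \eqref{eq:s} and \eqref{eq:local} show that $|f_j+(Zf)_j|\le C(L+\mu)/\kappa$ on $U$. Taking $j=i$ and using $|(Zf)_i|\le C\|f\|_1/\ell$ gives $\mu\le CL^2$. Therefore
\begin{equation}\label{eq:eigen}
|f_j+(Zf)_j|\le CL^{-9}\qquad(j\in U).
\end{equation}

\paragraph*{Step 6: Reduction to a small deterministic family}
We use Maurey's empirical method \cite{Maurey}. By \eqref{eq:fbounds}, the vector $-(Zf)_U$ lies in the convex hull of the $4|U|$ vectors
\[
2C_1L^2\ell\,\zeta\,(Z_{lj})_{l\in U},\qquad j\in U,\quad\zeta\in\{\pm1,\pm\mathrm i\},
\]
whose entries have modulus at most $CL^2$. Draw $m=\lceil\sqrt\ell\rceil$ of them independently according to the convex weights. Since $L^{22}\log(4|U|)=o(m)$, Hoeffding's inequality shows that some average $\phi$ of $m$ such vectors is within $L^{-9}$ of $-(Zf)_U$ in every entry. By \eqref{eq:eigen}, $\|f-\phi\|_\infty\le CL^{-9}\le\tau/2$.

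Let $\mathsf S$ denote soft thresholding at $\tau$: it keeps the phase of each entry and replaces its modulus $u$ by $(u-\tau)_+$. Let $\mathcal N$ consist of the vectors $\mathsf S\phi$, over all centers $i$, all radii $t<t_0$, and all such averages $\phi$. This family depends on neither $\Omega$ nor $\sigma$, and
\[
|\mathcal N|\le Nt_0\bigl(4\exp(\ell^{0.3})\bigr)^m=N^{1+o(1)}.
\]
By concentration, we may add to our list of events that
\begin{equation}\label{eq:net}
|(Qz)^Hv^1|\le CL\sqrt\ell\,\|Qz\|_2\qquad\text{for all }z\in\mathcal N.
\end{equation}

Put $f'=\mathsf Sf$, $f''=f-f'$, and $\tilde f=\mathsf S\phi\in\mathcal N$. Then $\|\tilde f\|_\infty\le\mu$. Both $f'$ and $\tilde f$ are supported on $\{j:|f_j|>\tau/2\}$. This set avoids $\mathcal X$ and has at most $CL^7\ell\le\ell^2$ elements. Since $\mathsf S$ is $1$-Lipschitz in each entry and $\|f''\|_2^2\le\tau\|f\|_1$, we obtain from \eqref{eq:fbounds}
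\begin{equation}\label{eq:close}
\|f'-\tilde f\|_1\le C\ell L^{-2},\qquad\|f-\tilde f\|_2^2\le C\ell L^{-3},\qquad\|Q\tilde f\|_2^2\le C\ell L^{-3}.
\end{equation}

We derive two properties of $\tilde f$. First, \eqref{eq:Z} gives
\[
|(Z(f-\tilde f))_i|\le d\|f-\tilde f\|_1+C\ell^{-1/2}\|f-\tilde f\|_2=o(1),
\]
and $|Z_{ii}\tilde f_i|\le C\mu/\ell=o(1)$. Hence \eqref{eq:eigen} and \eqref{eq:sharp} imply $\mu\le\|\tilde f\|_1/k+o(1)$. As $\mu>\eta$,
\begin{equation}\label{eq:flat}
\|\tilde f\|_1\ge(1-\varepsilon)k\mu\ge(1-\varepsilon)k\|\tilde f\|_\infty.
\end{equation}

Second, $f'_j$ and $f''_j$ are nonnegative multiples of $f_j$, so $h$ and $\|\cdot\|_1$ are additive over $f=f'+f''$. By \eqref{eq:supp},
\[
\re(f'')^Hw^0-h(f'')-3\eta\|f''\|_1\le\tau\sum_{j\in U}(s_j-\eta)_+\le\tau\|s_U\|_2^2/\eta=o(\ell).
\]
Thus \eqref{eq:energy} gives $h(f')+3\eta\|f'\|_1\le\re(f')^Hw^0+o(\ell)$. By \eqref{eq:s} and \eqref{eq:close}, replacing $f'$ with $\tilde f$ changes each side by $O(\ell/L)$. By \eqref{eq:net} and \eqref{eq:close}, $\tilde f^Hw^0=\tilde f^Hg+O(\ell/\sqrt L)$. Since $\|\tilde f\|_1\ge c\ell$ by \eqref{eq:flat}, we conclude that, for large $N$,
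\begin{equation}\label{eq:bad}
h(\tilde f)<\re\tilde f^Hg.
\end{equation}

\paragraph*{Step 7: The union bound}
We now remove the conditioning on $\Omega$. Fix a nonzero $z\in\mathcal N$ that is supported on at most $\ell^2$ indices outside $\mathcal X$ and satisfies $\|z\|_1\ge(1-\varepsilon)k\|z\|_\infty$. The event $h(z)<\re z^Hg$ is invariant under positive scaling of $z$, so we normalize to $\|z\|_\infty=1$.

With $u=\sum_jz_ju_j$, we have $z^Hg=(\Gamma u)^H\sigma_T$. The restrictions on the support of $z$ give
\[
u^H\Gamma u=\|\Pi D_{T^c}z\|_2^2\le(1+d\ell^2)\|z\|_2^2,\qquad
\|(\Gamma-I)u\|_2\le\ell^{-2}\|z\|_1\le\|z\|_2/\ell.
\]
Consequently, for large $N$,
\[
\|\Gamma u\|_2^2=u^H\Gamma u+(\Gamma u)^H(\Gamma-I)u\le(1+\varepsilon)\|z\|_2^2,
\]
and $\E\exp(\lambda\re z^Hg)\le\exp((1+\varepsilon)\lambda^2\|z\|_2^2/4)$.

The variables $h_j(z_j)$ are independent of one another and of $\sigma_T$, and
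\[
\E\exp(-\lambda h_j(z_j))\le(1-p)\exp(-r\lambda|z_j|)+pI_0(\lambda|z_j|).
\]
This is an equality for indices of $B$, and follows from $I_0\ge1$ for indices of $A$. The function $\Lambda$ in \eqref{eq:Lambda} is convex and vanishes at zero. Markov's inequality therefore yields
\[
\Prob\{h(z)<\re z^Hg\}\le\exp\Bigl(\sum_j\Lambda(\lambda|z_j|)\Bigr)\le\exp\bigl(\|z\|_1\Lambda(\lambda)\bigr)\le\exp\bigl((1-\varepsilon)k\Lambda(\lambda)\bigr)\le N^{-1-c}.
\]
Since $|\mathcal N|\le N^{1+o(1)}$, w.h.p.\ no such $z$ satisfies $h(z)<\re z^Hg$. But outside an event of probability $o(1)$, Steps 5 and 6 produce one, namely $\tilde f$, whenever $\|e\|_\infty>\eta$. Hence w.h.p.\ $\|e\|_\infty\le\eta$, that is, $w\in K^{5\eta}$. This proves Lemma~\ref{lem:cert}.

\end{document}
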